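\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\strank}{\operatorname{st.rank}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sub}{_{\tau\times\tau}}
\newcommand{\CC}{\mathrm{C}}
\newcommand{\cc}{\mathrm{c}}

\begin{document}

\title[Column Subset Selection by Random Deletion]
{Column Subset Selection, Random Deletion,\\ and Sharp Spectral Bounds in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A matrix with unit-norm columns has a well-conditioned column submatrix whose width is proportional to the stable rank. Tropp showed how to find such a submatrix in polynomial time. Later methods, based on barrier functions and interlacing polynomials, give sharp bounds on either extreme singular value, but they perform a matrix computation for every column they select.

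This paper attains the sharp bounds, within any fixed tolerance, in time nearly linear in the size of the \emph{output}. When the number of columns requested is $\delta$ times the stable rank, with $\delta<1$, the algorithm delivers a largest singular value at most $1+\sqrt\delta$, or a smallest singular value at least $1-\sqrt\delta$, or both at once after the selected columns are rescaled. More generally, it reaches the edges of the free compression of the Gram spectrum, which are the best bounds that the spectrum can guarantee. The method deletes columns at random in polylogarithmically many rounds, with probabilities read from the diagonal of a resolvent.
\end{abstract}

\maketitle

\section{Introduction}

In \emph{column subset selection}, we are given a matrix and a number $k$, and we look for $k$ columns whose singular values are under control. Two questions arise: what bounds can be promised, and how quickly can the columns be found? We show that the best bounds are available for little more than the cost of writing down the selected columns.

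We first fix notation. An $m\times n$ real or complex matrix $A$ is \emph{standardized} if each column has Euclidean norm one. Its \emph{stable rank} is then
\[
r=\strank(A)=\norm{A}_{\rm F}^2/\norm{A}^2=n/\norm{A}^2,
\]
where $\norm{\cdot}$ is the spectral norm. We write $A_\tau$ for a column submatrix, $H\sub$ for a principal submatrix, $\preceq$ for the semidefinite order, and $\kappa=\sigma_{\max}/\sigma_{\min}$ for the condition number. The symbols $\cc$ and $\CC$ stand for positive universal constants, not always the same ones. Running times assume exact arithmetic, random access to columns, and unit-cost uniform and Gaussian random numbers. The notation $\widetilde{\rm O}$ hides powers of logarithms.

Our point of departure is Tropp's algorithmic form of the theorems of Kashin--Tzafriri and Bourgain--Tzafriri~\cite{BT87,Ver01}.

\begin{thm}[Tropp~\cite{Tro09}]\label{thm:tropp}
Let $A$ be an $m\times n$ standardized matrix with stable rank $r$. There are randomized algorithms that find, with probability at least $3/4$,
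\begin{enumerate}
\item a set $\tau$ with $|\tau|\ge r/2$ and $\norm{A_\tau}\le 15$;
\item a set $\tau$ with $|\tau|\ge \cc r$ and $\kappa(A_\tau)\le\sqrt3$.
\end{enumerate}
Each runs in time $\widetilde{\rm O}(|\tau|^2m+|\tau|^{3.5})$.
\end{thm}

The constants have since been improved a great deal. Suppose we want $\delta r$ columns, where $\delta<1$. Spielman and Srivastava~\cite{SS12} obtain $\sigma_{\min}(A_\tau)\ge1-\sqrt\delta$, in time ${\rm O}(n^4)$ for a square matrix. Youssef~\cite{You14} controls both ends of the spectrum and obtains
\begin{equation}\label{eq:youssef}
\kappa(A_\tau)\le\bigl(1+\sqrt\delta\bigr)^2\big/\bigl(1-\sqrt\delta\bigr)^2 .
\end{equation}
His proof also produces column weights under which the condition number is at most the square root of this bound. Marcus, Spielman, and Srivastava~\cite{MSS22} and Ravichandran~\cite{Rav20} use interlacing polynomials to exploit more of the spectrum of $A$, for one singular value at a time.

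All these algorithms add or remove a single column in each step, and each step calls for a new resolvent or characteristic polynomial. The recent polynomial-time algorithms for the Kadison--Singer problem~\cite{EJ26,JSS26} partition the entire set of columns, but they optimize a semidefinite potential at each step and give up constant factors.

\subsection{Contributions}

Our bounds are expressed through the Gram matrix $H=A^*A$. For a target size $k$, put $p=k/n$ and define
\[
g(w)=\frac1n\tr\,(wI-H)^{-1},\qquad f(w)=w-\frac{1-p}{g(w)} .
\]
The \emph{upper and lower edges} are
\begin{equation}\label{eq:edges}
\beta_+=\inf_{w>\lambda_{\max}(H)}f(w)
\quad\text{and}\quad
\beta_-=\sup_{w<\lambda_{\min}(H)}f(w).
\end{equation}
These are the one-sided bounds that the barrier estimate for derivatives of the characteristic polynomial provides~\cite{Rav20}. In free probability, they are the extreme points of the spectrum of a compression of $H$ by a free projection of trace $p$.

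\begin{thm}\label{thm:main}
Let $A$ be an $m\times n$ standardized matrix with at most $m_0$ nonzero entries in each column. Fix $\eta,\nu\in(0,1)$, a number $\rho\ge1$, and a real number $k$ with $1\le k\le\min\{n,\rho\cdot\strank(A)\}$. For each of the following conclusions, a randomized algorithm returns a set $\tau$ of $\lceil k\rceil$ columns that satisfies it with probability at least $1-\nu$.
\begin{enumerate}
\item[(a)] $\norm{A_\tau}^2\le\beta_++\eta$.
\item[(b)] $\sigma_{\min}^2(A_\tau)\ge\beta_--\eta$.
\item[(c)] Provided that $\beta_-\ge2\eta$, the algorithm also returns a positive diagonal matrix $S$, and
\[
\beta_--\eta\le\sigma_{\min}^2(A_\tau S)\le\sigma_{\max}^2(A_\tau S)\le\beta_++\eta .
\]
\item[(d)] For a given $t>0$,
\[
\beta_--\frac{\beta_+-1}{t}-\eta\le\sigma_{\min}^2(A_\tau)\le\sigma_{\max}^2(A_\tau)\le\beta_++t(1-\beta_-)+\eta .
\]
\end{enumerate}
The running time is $km_0\cdot\poly(\rho,\eta^{-1},\log(2m/\nu))$. In {\rm(d)}, the polynomial also involves $t+t^{-1}$.
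\end{thm}

The running time does not involve $n$. Specializing the edges to the stable rank gives a statement that can be compared directly with Theorem~\ref{thm:tropp}.

\begin{cor}\label{cor:main}
Fix $\delta\in(0,1]$ and $\eta>0$, and let $A$ be standardized with stable rank $r$. In time $\widetilde{\rm O}(|\tau|m)$, and with probability at least $0.99$, we can find a set $\tau$ with $|\tau|\ge\delta r$ that satisfies any chosen one of the following bounds, where {\rm(c)} and {\rm(d)} require $\delta<1$.
\begin{enumerate}
\item[(a)] $\norm{A_\tau}\le1+\sqrt\delta+\eta$.
\item[(b)] $\sigma_{\min}(A_\tau)\ge1-\sqrt\delta-\eta$.
\item[(c)] $\kappa(A_\tau S)\le(1+\sqrt\delta)/(1-\sqrt\delta)+\eta$ for a computed positive diagonal matrix $S$.
\item[(d)] $\kappa(A_\tau)\le\bigl(\sqrt{1+2\delta}+\sqrt{4\delta-\delta^2}\,\bigr)/(1-\sqrt\delta)^2+\eta$.
\end{enumerate}
\end{cor}

These results improve on earlier work in several respects.
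\begin{itemize}
\item The cost in Theorem~\ref{thm:tropp} falls to $\widetilde{\rm O}(|\tau|m)$, the size of the submatrix. To our knowledge, none of the bounds in Corollary~\ref{cor:main} was previously attainable in time nearly linear even in the size of the input.
\item At that cost, the first part of Theorem~\ref{thm:tropp} holds with $r$ columns and norm $2+\eta$. The second holds with $r/54$ columns, or $r/14$ columns after rescaling. It also extends to any fixed fraction $\delta<1$ of the stable rank, the regime that~\cite[Sec.~6]{Tro09} proposed for further study.
\item Parts (a)--(c) of both statements are optimal in high dimensions. For Theorem~\ref{thm:main}, this is true for each Gram spectrum separately. See Section~\ref{sec:optimal}.
\item Letting $\eta\to0$ in Theorem~\ref{thm:main}(c) shows, by compactness, that a single rescaled submatrix respects both edges exactly whenever $\beta_->0$. This existence statement appears to be new.
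\end{itemize}

There are two limitations. Without rescaling, the two-sided bound in Corollary~\ref{cor:main}(d) is only slightly smaller than~\eqref{eq:youssef}, and we do not claim that it is optimal. Also, the polynomial in the running time has high degree, so our parameter choices are not meant for practical use.

\subsection{Overview}

Section~\ref{sec:deletion} describes the effect of one round of random deletion on a positive definite matrix. Section~\ref{sec:barriers} assembles many rounds into an algorithm. We derive the one-sided results in Section~\ref{sec:kt}, and we treat the two-sided results and optimality in Section~\ref{sec:bt}. Section~\ref{sec:future} lists open questions. The main probabilistic estimate is proved in Appendix~\ref{app:gap}, and Appendix~\ref{app:sketch} supplies the numerical subroutines.

\section{Random Deletion}\label{sec:deletion}

Throughout this section, each index $i\in\{1,\dots,n\}$ is deleted independently with probability $q_i\in(0,1]$, and $\tau$ is the set of survivors. The inverse of a principal submatrix is always padded with zeros to its original size. We encode the deletions in the matrix $\Xi=\diag(\xi_i)$, where $\xi_i=1$ for $i\in\tau$ and $\xi_i=1-1/q_i$ otherwise. Thus
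\begin{equation}\label{eq:xi}
\E\,\xi_i=0,\qquad \E\,\xi_i^2=(1-q_i)/q_i,\qquad |\xi_i|\le1/q_i .
\end{equation}

\subsection{Intuitions}

Place a barrier $w$ above the spectrum of $H$, and let $G=(wI-H)^{-1}$. Lowering the barrier by a small amount $\Delta$ adds about $\Delta G^2$ to $G$. Deleting the index $i$ subtracts $Ge_ie_i^*G/G_{ii}$. If we take $q_i=\Delta G_{ii}$, the two effects cancel on average. The expected trace of $G$ then stays constant, so we lose $ng(w)$ indices for each unit that the barrier travels. When $pn$ indices remain, the barrier has arrived at $f(w)$.

The difficulty is that a few eigenvalues may come very close to the barrier. That would force tiny steps and make $G$ expensive to apply. Multiplying every $q_i$ by $\log n$ would prevent this, but it would ruin the constants. Instead, we add to $q_i$ a large multiple of $\Delta^2(G^2)_{ii}$. This term preserves a gap of width $2\Delta$. Since it is of second order, its total cost is small once $1/\Delta$ is polylogarithmic.

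Several ingredients have precedents. Moving barriers come from~\cite{BSS12,SS12}, and Youssef~\cite{You14} used weights to reconcile two of them in column selection. Randomized barrier arguments appear in~\cite{SV13}. Lee and Sun~\cite{LS18} accelerate sparsification, at the price of constant factors, by sampling in batches from a resolvent. Deleting indices so as to control an expected inverse is the idea of reverse volume sampling~\cite{DW18}, and a single one of our deletions is a step of randomly pivoted Cholesky~\cite{CETW25} applied to $G$.

\subsection{The expected inverse}

The cancellation just described survives, as an inequality, when many indices are deleted together.

\begin{prop}\label{prop:mean}
Let $Z$ be positive definite, and let $F$ be a nonnegative diagonal matrix. If $q_i\ge\min\{1,F_{ii}(Z^{-1})_{ii}\}$ for every $i$, then
\[
\E\,(Z\sub)^{-1}\preceq(Z+F)^{-1}.
\]
\end{prop}

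\begin{proof}
The number $v^*(Z\sub)^{-1}v$ is the maximum of $2\operatorname{Re}v^*x-x^*Zx$ over vectors $x$ supported on $\tau$. Hence $(Z\sub)^{-1}\preceq Z^{-1}$. Fix $v$, and set $x=(Z+F)^{-1}v$ and $y=Zx+\Xi Fx$. The vectors $y$ and $v$ agree on $\tau$, so
\[
v^*(Z\sub)^{-1}v=y^*(Z\sub)^{-1}y\le y^*Z^{-1}y .
\]
By~\eqref{eq:xi} and independence,
\[
\E\,y^*Z^{-1}y=x^*Zx+\sum_i\frac{1-q_i}{q_i}(Z^{-1})_{ii}F_{ii}^2|x_i|^2\le x^*(Z+F)x=v^*(Z+F)^{-1}v. \qedhere
\]
\end{proof}

\subsection{The spectral gap}

We also need a statement that holds with high probability. Its proof occupies Appendix~\ref{app:gap}.

\begin{thm}\label{thm:gap}
Let $Y$ be an $n\times n$ positive semidefinite matrix, and set $M=(I+Y)^{-1}$. Fix $\eps,\nu\in(0,1)$, and let $K_0=\CC\eps^{-6}\log^4(2n/\nu)$. If
\[
q_i\ge\min\bigl\{1,\ (1+\eps)M_{ii}+K_0(M^2)_{ii}\bigr\}\quad\text{for every } i,
\]
then $Y\sub\succeq I$ with probability at least $1-\nu$.
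\end{thm}

The numbers $M_{ii}$ are ridge leverage scores. The usual analysis of sampling by these scores~\cite{AM15} multiplies them by a logarithm. Here their coefficient is $1+\eps$, and the logarithms fall on the smaller numbers $(M^2)_{ii}$.

\subsection{One round}

Together, the last two results let us subtract a small diagonal matrix while keeping the gap and reducing the expected inverse.

\begin{prop}\label{prop:round}
Let $\eps,\nu,K_0$ be as in Theorem~\ref{thm:gap}, and put $K=60K_0/\eps^2$. Let $\Delta>0$, let $Z\succeq2\Delta I$, and let $G=Z^{-1}$. Suppose that $D=\diag(d_i)$ with $0\le d_i\le\Delta$ and that
\begin{equation}\label{eq:qlower}
q_i\ge\min\bigl\{1,\ (d_i+3\eps\Delta)G_{ii}+K\Delta^2(G^2)_{ii}\bigr\}\quad\text{for every } i.
\end{equation}
Then $Z'=(Z-D)\sub$ satisfies
\[
\E\,(Z')^{-1}\preceq G-\eps\Delta G^2
\quad\text{and}\quad
\mathbb{P}\{Z'\succeq2\Delta I\}\ge1-\nu .
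\]
\end{prop}

\begin{proof}
Consider a matrix $R$ with $0\preceq R\preceq(2-\eps)\Delta I$. The inverse $G_R=(Z-R)^{-1}$ has norm at most $1/(\eps\Delta)$. The identities $G_R=G+G(R+RG_RR)G$ and $G_R=(I+G_RR)G$ give
\begin{equation}\label{eq:shift}
(G_R)_{ii}\le G_{ii}+\frac{6\Delta}{\eps}(G^2)_{ii}
\quad\text{and}\quad
(G_R^2)_{ii}\le\frac{9}{\eps^2}(G^2)_{ii}.
\end{equation}

For the first claim, take $R=D$ and $F=D+2\eps\Delta I$. By~\eqref{eq:qlower} and~\eqref{eq:shift}, we have $q_i\ge\min\{1,F_{ii}(G_R)_{ii}\}$. Proposition~\ref{prop:mean}, applied to $Z-D$, yields
\[
\E\,(Z')^{-1}\preceq(Z+2\eps\Delta I)^{-1}\preceq G-\eps\Delta G^2 .
\]
The last step uses $Z\succeq2\eps\Delta I$.

For the second claim, take $F=D+\eps\Delta I$ and $R=2\Delta I-F$, and set
\[
Y=F^{-1/2}(Z-2\Delta I)F^{-1/2}\succeq0 .
\]
Then $M=(I+Y)^{-1}=F^{1/2}G_RF^{1/2}$. Since $F\preceq2\Delta I$ and $(1+\eps)F_{ii}\le d_i+3\eps\Delta\le4\Delta$, the bounds~\eqref{eq:shift} imply
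\[
(1+\eps)M_{ii}+K_0(M^2)_{ii}\le(d_i+3\eps\Delta)G_{ii}+\Bigl(\frac{24}{\eps}+\frac{36K_0}{\eps^2}\Bigr)\Delta^2(G^2)_{ii}.
\]
Theorem~\ref{thm:gap} therefore applies. Its conclusion reads $(Z-2\Delta I)\sub\succeq F\sub\succeq D\sub$.
\end{proof}

\section{Moving Barriers via Random Deletion}\label{sec:barriers}

For an $n\times n$ positive definite matrix $Z$, let $h(Z)=n/\tr Z^{-1}$ denote the harmonic mean of its eigenvalues. All four parts of Theorem~\ref{thm:main} rest on the following result.

\begin{thm}\label{thm:master}
Let $J\in\{1,2\}$, and let $Z_1,\dots,Z_J$ be $n\times n$ matrices with $\gamma I\preceq Z_j\preceq I$, where $\gamma>0$. Fix $p\in(0,1]$ and $\eta,\nu\in(0,1)$. With probability at least $1-\nu$, Algorithm~1 returns a set $\tau$ of size $\lceil pn\rceil$ and diagonal matrices $D_j$, indexed by $\tau$, for which
\[
(Z_j)\sub\succeq D_j,\qquad \sum_jD_j=sI,\qquad s\ge(1-p)\sum_jh(Z_j)-\eta .
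\]
It uses $\poly(\gamma^{-1},\eta^{-1},\log(2n/\nu))$ products of the $Z_j$ with vectors, and ${\rm O}(n)$ further operations per product.
\end{thm}

With two matrices, one deletion has to serve both. We let each index divide its step $\Delta$ between the two so that they ask for the same deletion probability. That probability is then a concave function of the two resolvents, so their fluctuations can only help.

\subsection{The procedure}\label{sec:procedure}

Write $h=\sum_jh(Z_j)$, so that $\gamma\le h(Z_j)\le 1$ and $h\le2$. Set
\[
\eta_0=\eta/5,\qquad \eps=\eta_0\gamma/60,\qquad \nu_0=(\eps\nu/2n)^{\CC}.
\]
Let $K$ be the value in Proposition~\ref{prop:round} for the parameters $\eps$ and $\nu_0$, and set $\Delta=\eps^2/K$. Note that $2\Delta\le\gamma$. Compute an estimate $\hat h\in[(1-\eta_0)h,h]$, and let
\[
T=\max\bigl\{0,\lfloor(1-p-\eta_0)\hat h/\Delta\rfloor\bigr\},\qquad s=T\Delta .
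\]
Then $s\ge(1-p)h-2\eta_0h-\Delta\ge(1-p)h-\eta$, as required.

A \emph{run} starts from $\tau=\{1,\dots,n\}$ and $D_j=0$, and it consists of $T$ rounds. At the start of a round, let $G_j=((Z_j-D_j)\sub)^{-1}$. For $i\in\tau$, compute estimates
\begin{equation}\label{eq:est}
(G_j)_{ii}\le a_{ji}\le(1+\eps)(G_j)_{ii}
\quad\text{and}\quad
(G_j^2)_{ii}\le b_{ji}\le2(G_j^2)_{ii}.
\end{equation}
Put $a_i=(\sum_ja_{ji}^{-1})^{-1}$, and define
\begin{equation}\label{eq:rule}
d_{ji}=\frac{\Delta a_i}{a_{ji}},\qquad
q_i=\min\Bigl\{1,\ \Delta a_i+\sum_j\bigl(3\eps\Delta a_{ji}+K\Delta^2b_{ji}\bigr)\Bigr\}.
\end{equation}
Add $d_{ji}$ to $(D_j)_{ii}$, and delete each $i\in\tau$ independently with probability $q_i$. Since $\sum_jd_{ji}=\Delta$, the matrices $D_j$ sum to $sI$ on the final set of survivors.

The algorithm makes up to $\CC\eta^{-1}\log(2/\nu)$ independent runs. It takes the first one that ends with at least $pn$ survivors and keeps any $\lceil pn\rceil$ of them.

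\subsection{Proof of Theorem~\ref{thm:master}}

If $T=0$, nothing is deleted and the conclusion is immediate. Assume that $T\ge1$, so $s\le(1-p-\eta_0)h$.

Say that a round \emph{fails} if~\eqref{eq:est} is violated, or if the invariant
\begin{equation}\label{eq:inv}
(Z_j-D_j)\sub\succeq2\Delta I\quad\text{for each } j
\end{equation}
is violated at its end. The invariant holds initially. While it holds, the matrices in~\eqref{eq:inv} have spectra in $[2\Delta,1]$. Proposition~\ref{prop:sketch} then provides~\eqref{eq:est}, except with probability $\nu_0$, from $\poly(\Delta^{-1},\log(2n/\nu_0))$ products. The same proposition provides $\hat h$, and the cost bound follows.

Given~\eqref{eq:est}, we have $d_{ji}(G_j)_{ii}\le\Delta a_i$, so the probabilities~\eqref{eq:rule} satisfy~\eqref{eq:qlower} for each $j$. By Proposition~\ref{prop:round}, a given round is the first failure of its run with probability at most $3\nu_0$. The total number of rounds is polynomial in $\eps^{-1}$ and $\log(2n/\nu_0)$. If the constant in $\nu_0$ is large enough, then with probability at least $1-\nu/2$ the estimate $\hat h$ is valid and no round of any run fails. On this event,~\eqref{eq:inv} gives the semidefinite bounds in the theorem.

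It remains to count deletions. For the analysis, halt a run at its first failure, before any deletions if the estimates are at fault. Let $G_j^{(l)}$ be the value of $G_j$ after $l$ rounds, taken to be zero once the run has halted. Then
\[
\E\,G_j^{(l+1)}\preceq\E\bigl[G_j^{(l)}-\eps\Delta(G_j^{(l)})^2\bigr].
\]
Indeed, this follows from Proposition~\ref{prop:round} conditionally on valid estimates. Otherwise $G_j^{(l+1)}=0$, and the bracket is positive semidefinite because $\norm{G_j^{(l)}}\le1/(2\Delta)$. Take traces and telescope to obtain
\begin{equation}\label{eq:traces}
\E\tr G_j^{(l)}\le\frac{n}{h(Z_j)}\le\frac n\gamma
\quad\text{and}\quad
\sum_{l<T}\E\tr\,(G_j^{(l)})^2\le\frac{n}{\eps\Delta\gamma}.
\end{equation}

The function $\Phi(x)=(\sum_jx_j^{-1})^{-1}$, extended continuously to the nonnegative orthant, is concave, nondecreasing, and homogeneous of degree one. By Jensen's inequality and~\eqref{eq:traces},
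\[
\E\sum_i\Phi\bigl((G_1^{(l)})_{ii},\dots,(G_J^{(l)})_{ii}\bigr)\le\Phi\Bigl(\frac{n}{h(Z_1)},\dots,\frac{n}{h(Z_J)}\Bigr)=\frac nh .
\]
Let $X$ be the number of deletions in the halted run. Summing~\eqref{eq:rule} over indices and rounds, and using $s\le h\le2$ and $J\le2$, we find
\[
\frac{\E X}{n}\le(1+\eps)\frac sh+\frac{6J\eps s}{\gamma}+\frac{2JK\Delta}{\eps\gamma}
\le\frac sh+\frac{29\eps}{\gamma}\le1-p-\frac{\eta_0}{2}.
\]
By Markov's inequality, $X\le(1-p)n$ with probability at least $\eta_0/2$. With probability at least $1-\nu/2$, this happens in one of the independent runs. When no round fails, the halted runs coincide with the actual ones, and the proof is complete. \qed

\section{A Fast Algorithm for Kashin--Tzafriri}\label{sec:kt}

We now apply Theorem~\ref{thm:master} to shifts of the Gram matrix. Call a quantity \emph{moderate} if it is at most $\poly(\rho,\eta^{-1},\log(2m/\nu))$.

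\subsection{Properties of the edges}

The Cauchy--Schwarz inequality gives $(1/g)'=-g'/g^2\ge1$ on either side of the spectrum. Hence
\begin{equation}\label{eq:slope}
f'(w)\le p .
\end{equation}
Moving $w$ a distance $x$ away from the spectrum therefore worsens the bound $f(w)$ by at most $px$. The eigenvalues of $H$ have mean one, so comparing harmonic and arithmetic means shows that $f(w)$ lies between $w$ and $pw+1-p$. It follows that
\[
0\le\lambda_{\min}(H)\le\beta_-\le1\le\beta_+\le\lambda_{\max}(H),
\]
and that~\eqref{eq:edges} is unchanged if we require $|w|\le(\norm H+1)/p$.

Let $\Sigma=AA^*/n$, which has trace one and norm $1/r$. For $y<0$ or $0<y<r$, set $\varphi(y)=\tr\Sigma(I-y\Sigma)^{-1}$. At the point $w=n/y$, we have $wg(w)=1+y\varphi(y)/n$, and so
\begin{equation}\label{eq:fy}
f(n/y)=\frac{k/y+\varphi(y)}{1+y\varphi(y)/n}
=\frac ky+\varphi(y)-\frac{\varphi(y)\,(k+y\varphi(y))}{n+y\varphi(y)} .
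\end{equation}

\subsection{Discarding most of the columns}

As in~\cite{Tro09}, we begin with a uniform sample. Ours is large enough to preserve the edges.

\begin{prop}\label{prop:sample}
In the setting of Theorem~\ref{thm:main}, let $N=\lceil\CC\rho^5\eta^{-8}k\log(2m/\nu)\rceil$, and assume $n>N$. Let $\hat A$ consist of $N$ columns of $A$ drawn uniformly without replacement. With probability at least $1-\nu$, we have $\norm{\hat A}^2\le2\rho N/k$, and the edges of $\hat A$ for the same target $k$ satisfy
\[
\hat\beta_+\le\beta_++4\eta\quad\text{and}\quad\hat\beta_-\ge\beta_--4\eta .
\]
\end{prop}

\begin{proof}
Hats denote quantities formed from $\hat A$. If $a$ is a uniformly random column, then $aa^*-\Sigma$ has norm at most one and variance at most $\norm\Sigma\le\rho/k$. The matrix Bernstein inequality, Theorem~\ref{thm:bernstein}, shows that with probability at least $1-\nu$,
\[
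\norm{\hat\Sigma-\Sigma}\le\zeta/k,\quad\text{where }\zeta=\cc\eta^4/\rho^2 .
\]
The bound on $\norm{\hat A}$ follows.

For either edge, choose a point at which $f$ is within $\eta$ of that edge, and move it a distance $2\eta/p$ away from the spectrum. By~\eqref{eq:slope}, the value of $f$ at the new point $w$ is within $3\eta$ of the edge. Put $y=n/w$. For the upper edge, $1/y\ge\norm\Sigma+\eta/k$. For the lower edge, $w\le1-2\eta n/k\le-\eta n/k$. In both cases,
\[
|y|\le k/\eta\quad\text{and}\quad I-y\Sigma\succeq(\eta/2\rho)I .
\]
Every matrix $\Sigma'$ on the segment from $\Sigma$ to $\hat\Sigma$ is positive semidefinite, has trace one, and satisfies $I-y\Sigma'\succeq(\eta/4\rho)I$. In particular, $N/y$ is an admissible point for the corresponding edge of $\hat A$, and both $\varphi(y)$ and $\hat\varphi(y)$ lie in $[0,4\rho/\eta]$.

Write $\varphi(y)=1+\tr\psi(\Sigma)$ with $\psi(x)=yx^2/(1-yx)$. On the spectrum of each $\Sigma'$, we have $|\psi'(x)|\le20(\rho/\eta)^2|y|x$. Differentiating the trace along the segment gives
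\[
|\hat\varphi(y)-\varphi(y)|\le20\rho^2\eta^{-3}\zeta .
\]
The last term in~\eqref{eq:fy} has magnitude ${\rm O}(\rho^2\eta^{-3}k/N)$ for both $A$ and $\hat A$. Therefore $|\hat f(N/y)-f(n/y)|\le\eta$, which proves the claim.
\end{proof}

After dividing $\eta$ and $\nu$ by suitable constants, we may thus assume that $n/k$ and $\norm H$ have a known moderate bound $P$. If $n\le N$, this holds without sampling, because $\norm H=n/r\le\rho n/k$. Once zero rows are discarded, a product with $H=A^*A$ costs ${\rm O}(Pkm_0)$ operations. Since $k\le\rho m$, the quantity $\log n$ is moderate too. It now suffices to use a moderate number of products.

\subsection{Placing the barriers}\label{sec:place}

Apply Proposition~\ref{prop:sketch} to $H/P$ to find $\hat\lambda$ with $0\le\hat\lambda-\lambda_{\max}(H)\le\eta/16$. Consider the grid of points $\hat\lambda+j\eta/16$, for $j\ge1$, continued until it passes $(P+1)/p$. By~\eqref{eq:slope}, the minimum of $f$ on this grid is at most $\beta_++\eta/8$. At each grid point, $wI-H$ has moderate norm and moderate inverse, so the same proposition estimates $f(w)$ within $\eta/8$.

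Let $w_+$ be the point with the least estimate, and let $b_+$ be that estimate plus $5\eta/8$. Treat the lower edge symmetrically, starting from $I-H/P$. We obtain points $w_\pm$ of moderate size, at distance at least $\eta/16$ from the spectrum, and numbers $b_\pm$ with
\begin{equation}\label{eq:b}
f(w_+)+\eta/2\le b_+\le\beta_++\eta,\qquad \beta_--\eta\le b_-\le f(w_-)-\eta/2 .
\end{equation}
The number of estimates is moderate, so we can make all of them valid except with probability a small multiple of $\nu$.

\subsection{Proof of Theorem~\ref{thm:main}(a) and (b)}

Let $Z_1=\alpha(w_+I-H)$, where $\alpha\in(0,1)$ is chosen so that $Z_1\preceq I$ and $1/\alpha$ is moderate. The inverse of $Z_1$ has moderate norm, and
\[
(1-p)h(Z_1)=\alpha(1-p)/g(w_+)=\alpha(w_+-f(w_+)).
\]
Run Algorithm~1 with $J=1$ and tolerance $\alpha\eta/2$. By Theorem~\ref{thm:master} and~\eqref{eq:b}, we obtain $(Z_1)\sub\succeq\alpha(w_+-b_+)I$. In other words, $A_\tau^*A_\tau\preceq b_+I$, which is (a). Part (b) follows in the same way from $Z_1=\alpha(H-w_-I)$. \qed

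\begin{rem}\label{rem:rank}
The stable rank need not be known in advance. Let $L=\log(2m/(\eta\nu))$. By Theorem~\ref{thm:bernstein}, a sample $\hat A$ of $N$ columns satisfies $|\norm{\hat A}^2-N/r|\le\CC(\sqrt{NL/r}+L)$ with high probability. Double $N$ until the estimate of $\norm{\hat A}^2$ from Proposition~\ref{prop:sketch} exceeds a large multiple of $L/\eta^2$, or until all columns are used. This occurs while $N={\rm O}(rL/\eta^2)$. At that point $N/\norm{\hat A}^2$ determines $r$ within a factor $1+\eta$. The cost is $rm_0\cdot\poly(\eta^{-1},L)$.
\end{rem}

\section{The Bourgain--Tzafriri Theorem}\label{sec:bt}

The two-sided results use the same sample and the same barriers. The only change is that both barriers now move together.

\subsection{Proof of Theorem~\ref{thm:main}(c) and (d)}

Fix $t>0$, and allow moderate quantities to depend polynomially on $t+t^{-1}$. Let
\[
Z_1=\alpha(w_+I-H)\quad\text{and}\quad Z_2=\alpha t(H-w_-I),
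\]
where $\alpha\in(0,1)$ makes both matrices contractions and $1/\alpha$ is moderate. Here $(1-p)h(Z_2)=\alpha t(f(w_-)-w_-)$. Run Algorithm~1 with $J=2$ and tolerance $\alpha\eta/2$. By~\eqref{eq:b},
\[
D_1+D_2\succeq\alpha(w_+-b_+)I+\alpha t(b_--w_-)I .
\]
Define the diagonal matrix $E$ by $D_2=\alpha t((b_--w_-)I+E)$. Then $D_1\succeq\alpha((w_+-b_+)I-tE)$, and the inequalities $(Z_j)\sub\succeq D_j$ become
\begin{equation}\label{eq:sandwich}
b_-I+E\ \preceq\ A_\tau^*A_\tau\ \preceq\ b_+I+tE .
\end{equation}

For (c), choose $t=b_+/b_-$. This number is at least one, and it is moderate because $b_-\ge\eta$. With $B=I+E/b_-$, the relation~\eqref{eq:sandwich} reads
\[
b_-B\preceq A_\tau^*A_\tau\preceq b_+B .
\]
The diagonal entries show that $B_{ii}\ge1/b_+>0$, so we may take $S=B^{-1/2}$.

For (d), the diagonal entries of~\eqref{eq:sandwich} give $-(b_+-1)/t\le E_{ii}\le1-b_-$. Substitute these bounds back into~\eqref{eq:sandwich} and use~\eqref{eq:b}. This proves (d) with an error of at most $(1+t+t^{-1})\eta$, and it remains to rescale $\eta$. \qed

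\subsection{Proof of Corollary~\ref{cor:main}}

Let $k=\delta r$. If $k<1$, any single column will do. Otherwise, set $u=(1+\sqrt\delta)^2$ and $\ell=(1-\sqrt\delta)^2$.

At $y=r\sqrt\delta/(1+\sqrt\delta)$, we have $\varphi(y)\le(1-y/r)^{-1}$, and the first denominator in~\eqref{eq:fy} exceeds one. Thus
\[
\beta_+\le k/y+(1-y/r)^{-1}=u .
\]
If $\delta<1$, take $y=-r\sqrt\delta/(1-\sqrt\delta)$. Now $\varphi(y)\ge(1-y/r)^{-1}$, and the denominator lies in $(0,1]$. Thus
\[
\beta_-\ge k/y+(1-y/r)^{-1}=\ell .
\]
Parts (a)--(c) follow from Theorem~\ref{thm:main} with a suitably reduced tolerance.

For (d), write $t=(x+u-1)/\ell$ with $x>0$. Up to the tolerance, Theorem~\ref{thm:main}(d) bounds $\kappa(A_\tau)^2$ by
\[
\frac{u+t(1-\ell)}{\ell-(u-1)/t}=\frac{(x+u-1)\bigl((1-\ell)x+u+\ell-1\bigr)}{\ell^2x}.
\]
The minimum over $x$ is $\bigl(\sqrt{u+\ell-1}+\sqrt{(u-1)(1-\ell)}\bigr)^2/\ell^2$. Since $u+\ell-1=1+2\delta$ and $(u-1)(1-\ell)=4\delta-\delta^2$, this is the stated bound.

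If $r$ is unknown, take $k=\min\{n,\delta\hat r\}$ and $\rho=2$, where $\hat r$ is a slight overestimate from Remark~\ref{rem:rank}. The resulting increase in $\delta$ is absorbed by the tolerance. \qed

\subsection{Optimality}\label{sec:optimal}

A standard concentration argument shows that the edges cannot be improved using the spectrum alone.

\begin{prop}\label{prop:optimal}
Fix a standardized matrix with Gram matrix $H_0$, fix $p\in(0,1)$, and let $\beta_\pm$ be the edges. There is a sequence of $n\times n$ standardized matrices $A$, with $n\to\infty$, whose Gram eigenvalues are within ${\rm o}(1)$ of those of $H_0\otimes I$ and for which
\[
\norm{A_\tau}^2\ge\beta_+-{\rm o}(1),\qquad
\sigma_{\min}^2(A_\tau)\le\beta_-+{\rm o}(1),\qquad
\kappa(A_\tau S)^{-2}\le\beta_-/\beta_++{\rm o}(1),
\]
uniformly over sets $\tau$ with $|\tau|\ge pn$ and positive diagonal matrices $S$.
\end{prop}

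\begin{proof}
By interlacing, it suffices to treat $|\tau|=\lceil pn\rceil$. Let $H=Q\Lambda Q^*$, where $Q$ is uniform on ${\rm SO}(n)$ and $\Lambda$ is diagonal with the eigenvalues of $H_0\otimes I$. For a fixed $\tau$, the expected spectral distribution of $H\sub$ converges to a measure $\mu$ whose $R$-transform is $z\mapsto R(pz)$, where $R$ is that of $H_0$. See~\cite{CS06} and~\cite[Lec.~14]{NS06}. In terms of the Cauchy transform $g_\mu$, this says that for large $|x|$,
\[
g(w(x))=p\,g_\mu(x),\quad\text{where } w(x)=x+\frac{1-p}{p\,g_\mu(x)} .
\]
Let $[e_-,e_+]$ be the convex hull of the support of $\mu$. Since $g$ is rational, the identity continues to all $x>e_+$. Its right side is finite there, so $w(x)$ never meets the pole $\lambda_{\max}(H_0)$ and must remain above it. Moreover $f(w(x))=x$. Hence $\beta_+\le e_+$, and likewise $e_-\le\beta_-$.

A function on ${\rm SO}(n)$ that is $1$-Lipschitz in the Frobenius norm deviates from its mean by $x$ with probability at most $2e^{-\cc nx^2}$~\cite[Ch.~5]{Mec19}. In particular, $\max_i|H_{ii}-1|\to0$ almost surely. For a polynomial $\chi$ and a diagonal sign matrix $V$, the function $n^{-1}\tr(V\chi(H\sub))$ has Lipschitz constant ${\rm O}(n^{-1/2})$. By symmetry, the diagonal entries of $\E\,\chi(H\sub)$ are equal. A union bound over at most $4^n$ pairs $(\tau,V)$ gives, almost surely,
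\begin{equation}\label{eq:flat}
\max_\tau\ \frac1n\sum_{i\in\tau}\Bigl|\chi(H\sub)_{ii}-\int\chi\,{\rm d}\mu\Bigr|\to0 .
\end{equation}
By uniform approximation, the same holds for every continuous $\chi$.

Fix $x>0$. Choose continuous $\chi_\pm\ge0$, supported within distance $x$ of $e_\pm$, with $\int\chi_\pm\,{\rm d}\mu=1$. By~\eqref{eq:flat}, every $H\sub$ eventually has an eigenvalue within $x$ of each edge $e_\pm$. Next, suppose that $\theta B\preceq H\sub\preceq B$, where $B$ is diagonal and $\theta>0$ is fixed. The entries of $B$ are bounded; let $\bar B$ be their mean. Taking traces against $\chi_\pm(H\sub)$ and using~\eqref{eq:flat}, we get
\[
\bar B\ge e_+-x-{\rm o}(1)\quad\text{and}\quad\theta\bar B\le e_-+x+{\rm o}(1).
\]
If this occurs for infinitely many $n$, then $\theta\le e_-/e_+$, since $x$ is arbitrary. The matrices $A=H^{1/2}\diag(H)^{-1/2}$ therefore have the stated properties.
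\end{proof}

For example, let $H_0$ be the $d\times d$ matrix of ones, and let $p=\delta/d$. The matrices in the proposition have stable rank $(1+{\rm o}(1))n/d$. With $x=w-d+1$, we compute
\[
f(w)=1+\delta-2p+px+(1-p)(d-1)/x .
\]
Hence $\beta_+\ge(\sqrt{1-p}+\sqrt{\delta-p})^2$ and $\beta_-\le(\sqrt{1-p}-\sqrt{\delta-p})^2$. Letting $d\to\infty$ shows that parts (a)--(c) of Corollary~\ref{cor:main} are sharp.

\section{Future Directions}\label{sec:future}

The main question left open is whether the scaling $S$ can be removed from Corollary~\ref{cor:main}(c) for every $\delta$. Our argument does not permit this. If both barriers move at the same speed at every index, the deletion probability becomes the larger of two resolvent entries. That function is convex, and Jensen's inequality points the wrong way.

Two computational questions also remain. The dependence on $\rho$ limits how far past the stable rank we can go in nearly linear time, and it would be useful for rank-revealing factorizations to reduce it by preconditioning. It would also be interesting to know whether a single logarithm suffices in Theorem~\ref{thm:gap}.

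\bigskip
\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm 1.} Selection by random deletion

\smallskip
\textsc{Input:} Matrices $Z_j$ with $\gamma I\preceq Z_j\preceq I$, and parameters $p,\eta,\nu$.

\textsc{Output:} A set $\tau$ and diagonal matrices $D_j$ as in Theorem~\ref{thm:master}.

\begin{enumerate}
\item Choose $\eps,K,\Delta,T$ as in Section~\ref{sec:procedure}.
\item Set $\tau=\{1,\dots,n\}$ and $D_j=0$.
\item Repeat $T$ times:
\begin{enumerate}
\item compute the estimates~\eqref{eq:est} and the numbers $d_{ji},q_i$ in~\eqref{eq:rule};
\item add $d_{ji}$ to $(D_j)_{ii}$ for each $j$ and each $i\in\tau$;
\item delete each $i\in\tau$ independently with probability $q_i$.
\end{enumerate}
\item If $|\tau|\ge pn$, return $\lceil pn\rceil$ elements of $\tau$ and the corresponding entries of the $D_j$. Otherwise go to step (2), for at most $\CC\eta^{-1}\log(2/\nu)$ runs in all.
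\end{enumerate}
\end{minipage}}
\end{center}

\appendix

\section{Random Creation of a Spectral Gap}\label{app:gap}

This appendix proves Theorem~\ref{thm:gap}. We need to bound a random matrix whose two variance parameters have very different sizes, with no loss on the larger one. Much more general estimates of this kind appear in~\cite{BvH24}. For our matrix, it is enough to square and decouple.

\subsection{Two standard inequalities}

\begin{thm}[Matrix Bernstein {\cite[Thm.~1.6]{Tro12}}]\label{thm:bernstein}
Let $X_i$ be independent, centered random matrices with at most $d$ rows and columns. Suppose that $\norm{X_i}\le R$ and that $\sum_i\E X_iX_i^*$ and $\sum_i\E X_i^*X_i$ have norm at most $v$. With probability at least $1-\nu$,
\[
\Bigl\lVert\sum\nolimits_iX_i\Bigr\rVert\le\CC\bigl(\sqrt{v\log(2d/\nu)}+R\log(2d/\nu)\bigr).
\]
The same bound holds for centered Hermitian summands drawn uniformly without replacement from a finite list~\cite{GN10}.
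\end{thm}

\begin{thm}[Decoupling {\cite[Thm.~1]{dlPM95}}]\label{thm:decouple}
Let $(\xi_i)$ be independent random variables, let $(\xi_i')$ be an independent copy, and let $B_{ij}$ be fixed matrices. For every $x>0$,
\[
\mathbb{P}\Bigl\{\Bigl\lVert\sum\nolimits_{i\ne j}\xi_i\xi_jB_{ij}\Bigr\rVert\ge x\Bigr\}
\le\CC\,\mathbb{P}\Bigl\{\CC\Bigl\lVert\sum\nolimits_{i\ne j}\xi_i\xi_j'B_{ij}\Bigr\rVert\ge x\Bigr\}.
\]
\end{thm}

\subsection{Bounds on the fluctuations}

\begin{prop}\label{prop:fluct}
Under the hypotheses of Theorem~\ref{thm:gap}, put $\omega=\eps/20$. With probability at least $1-\nu$,
\[
\norm{M\Xi M}\le\omega^3
\quad\text{and}\quad
M\Xi M\Xi M\preceq(1+\eps)^{-1}M^2+\omega^3I .
\]
\end{prop}

\begin{proof}
Let $u_i=Me_i$, so that $\sum_iu_iu_i^*=M^2\preceq M\preceq I$. If $q_i=1$, then $\xi_i=0$, and we omit the corresponding term from each random sum below. For the other indices,
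\begin{equation}\label{eq:small}
\norm{u_i}^2\le q_i/K_0\quad\text{and}\quad M_{ii}\le q_i/(1+\eps).
\end{equation}
Write $L=\log(2n/\nu)$ and $\theta=\CC L/\sqrt{K_0}$. We apply Theorem~\ref{thm:bernstein} ${\rm O}(n)$ times, each with failure probability $\cc\nu/n$. The parameters $R$ and $v$ always come from~\eqref{eq:xi} and~\eqref{eq:small}.

The sum $M\Xi M=\sum_i\xi_iu_iu_i^*$ has $R,v\le1/K_0$. Its norm is therefore at most $\theta$.

Let $M_0=M-\diag(M)$, and split
\[
M\Xi M\Xi M=\sum_i\xi_i^2M_{ii}u_iu_i^*+M\Xi M_0\Xi M .
\]
The terms of the first sum are positive semidefinite with norm at most $1/K_0$, and their expectations add up to at most $(1+\eps)^{-1}M^2$. After centering, $R,v\le1/K_0$. Thus the first sum is at most $(1+\eps)^{-1}M^2+\theta I$.

The second term equals $\sum_{i\ne j}\xi_i\xi_jM_{ij}u_iu_j^*$. By Theorem~\ref{thm:decouple}, it suffices to bound
\[
M\Xi M_0\Xi'M=M\Xi N^*,\quad\text{where } N=M\Xi'M_0 .
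\]
We have $\norm{M_0}\le1$ and $\norm{M_0e_j}\le\norm{u_j}$. Hence $N=\sum_j\xi_j'u_j(M_0e_j)^*$ has $R,v\le1/K_0$, and $\norm N\le\theta$. The $i$th column of $N$ is
\[
y_i=\sum_{j\ne i}\xi_j'M_{ji}u_j .
\]
Since $|M_{ji}|^2\le M_{ii}M_{jj}$ and $\sum_j|M_{ji}|^2\le M_{ii}$, this sum has $R^2,v\le M_{ii}/K_0$. Thus $\norm{y_i}^2\le\theta^2M_{ii}$ for every $i$.

Condition on a value of $\Xi'$ for which these bounds hold, and consider $M\Xi N^*=\sum_i\xi_iu_iy_i^*$. Each term has norm at most $\theta/\sqrt{K_0}$. The two variances are bounded by
\[
\Bigl\lVert\sum_i\frac{\norm{y_i}^2}{q_i}u_iu_i^*\Bigr\rVert\le\theta^2
\quad\text{and}\quad
\Bigl\lVert\sum_i\frac{\norm{u_i}^2}{q_i}y_iy_i^*\Bigr\rVert\le\frac{\theta^2}{K_0}.
\]
So the norm of this sum is at most $\CC L\theta$. All the errors together are ${\rm O}(L^2/\sqrt{K_0})$, which is at most $\omega^3$ when the constant in $K_0$ is large enough.
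\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

Assume the conclusions of Proposition~\ref{prop:fluct}. Let $z$ be supported on $\tau$ and normalized so that $z^*(I+Y)z=1$. Put $a=\norm z^2\le1$. We must show that $a\le1/2$, for then $z^*Yz\ge\norm z^2$.

Let $x=M^{-1/2}z$, which is a unit vector, and let $W=M\Xi M^{1/2}$. Because $\Xi z=z$,
\[
Mz=Wx=W(I-M)x+M\Xi Mz .
\]
We pair this identity with $y=(M+\omega I)^{-1}z$, which satisfies $\norm y^2\le a/\omega^2$ and $\norm{My}^2\le a$. On the left,
\[
y^*Mz=a-\omega z^*(M+\omega I)^{-1}z\ge a-\omega .
\]
On the right, $|y^*M\Xi Mz|\le\omega^2$. Since $WW^*=M\Xi M\Xi M$ and $(1+\eps)^{-1}\le1-10\omega$,
\[
\norm{W^*y}^2\le a\bigl((1+\eps)^{-1}+\omega\bigr)\le a(1-9\omega).
\]
Also $\norm{(I-M)x}^2\le x^*(I-M)x=1-a$. The Cauchy--Schwarz inequality now gives
\[
a\le\omega+\omega^2+\sqrt{a(1-a)(1-9\omega)}\le2\omega+\frac12\Bigl(1-\frac{9\omega}{2}\Bigr)\le\frac12 .
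\]
This proves the theorem. \qed

\section{Estimating Diagonal Entries}\label{app:sketch}

The algorithms never form an inverse. They estimate its diagonal by random projection, a device used in~\cite{SS11} for effective resistances.

\begin{prop}\label{prop:sketch}
Let $Z$ be an $n\times n$ matrix with $0\preceq Z\preceq I$, and fix $\eps,\nu\in(0,1)$. With probability at least $1-\nu$, we can estimate $\norm Z$ with relative error $\eps$ from $\poly(\eps^{-1},\log(2n/\nu))$ products of $Z$ with vectors. If $Z\succeq\gamma I$ with $\gamma>0$, we can estimate all diagonal entries of $Z^{-1}$ and $Z^{-2}$, with the same accuracy and probability, from $\poly(\gamma^{-1},\eps^{-1},\log(2n/\nu))$ products. There are ${\rm O}(n)$ further operations per product.
\end{prop}

\begin{proof}
Let $\pi$ be a real polynomial of degree $d$. Let $\Omega$ be an $n\times b$ matrix of independent centered Gaussian entries with variance $1/b$, where $b=\lceil\CC\eps^{-2}\log(2n/\nu)\rceil$. By the chi-squared tail bound and a union bound, the squared row norms of $\pi(Z)\Omega$ approximate the diagonal entries of $\pi(Z)^2$ with relative error $\eps/10$, except with probability $\nu/2$. Forming $\pi(Z)\Omega$ takes $bd$ products.

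For the norm, take $\pi(x)=x^d$ with $d=\lceil\CC\eps^{-1}\log(2n)\rceil$, and use $\norm Z^{2d}\le\tr Z^{2d}\le n\norm Z^{2d}$.

For the diagonal entries, expand $x^{-1/2}$ and $x^{-1}$ in powers of $1-x$. The coefficients lie in $[0,1]$, so truncation at degree $d$ has relative error at most $e^{-\gamma d}/\gamma$ on $[\gamma,1]$. Take $\pi$ to be the truncation at $d=\lceil\CC\gamma^{-1}\log(2/(\eps\gamma))\rceil$. Then $\pi(Z)^2$ lies between $1-\eps/10$ and $1+\eps/10$ times $Z^{-1}$, respectively $Z^{-2}$, in the semidefinite order.
\end{proof}

\end{document}
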